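# Distance-Based Complexity Bounds for a Continuation Method for Complementarity Problems with Uniform $P$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a continuation method for nonlinear complementarity problems defined by a continuously differentiable uniform $P$-function with known modulus $\gamma$. It converges Q-superlinearly from every nonnegative starting point, and we bound all the work that it performs. Let $R$ bound both the initial search radius and the distance to the solution. Suppose that, within distance $8R$ of the starting point, the Jacobian has norm at most $L$ and Lipschitz constant $H$. Then a small accuracy $\varepsilon$ is reached after $O((HR/\gamma+\log(2R/\varepsilon))\log(n+L/\gamma))$ evaluations of the function and its Jacobian. The known bounds for damped Newton methods can be of order $HLR/\gamma^2$ on this class. Under the same assumptions, convergence is Q-quadratic, and the number of matrix factorizations is at most $\log_2\log_2(4R/\varepsilon)$ plus an explicit term that depends neither on $\varepsilon$ nor on how nearly degenerate the solution is.

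**Key words.** nonlinear complementarity problems, continuation methods, uniform $P$-functions, evaluation complexity, quadratic convergence.

**AMS (MOS) subject classifications.** 90C33, 65H10, 90C60.

**Abbreviated title.** Complexity of a Continuation Method.

## 1 Introduction

This paper asks how much work is needed to solve a nonlinear complementarity problem whose mapping $F$ is a continuously differentiable uniform $P$-function with modulus $\gamma$. Kojima, Mizuno and Noma [10] showed that such a problem has a central path. Kanzow [7], using a smoothing related to that of Chen and Harker [3], proved that approximate points of this path converge to the solution $x^*$. For suitable tolerances they do so Q-superlinearly or Q-quadratically [7, Theorems 3.13 and 3.15]. The cost of computing these points is not estimated there.

Later methods replaced the subproblems by Newton steps. They achieve global linear convergence (Xu [19], Chen and Xiu [4]) and local quadratic convergence without strict complementarity (Qi, Sun and Zhou [16]). Explicit complexity bounds are known mainly for affine $F$. The bound of Burke and Xu [2] for a smoothing method is quadratic in a condition number of the matrix. The interior-point bound of Kojima et al. [9] is linear in the handicap $\kappa$. Recently, Ma, Végh and Vladu [11] reduced it to $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$ steps for each halving of the gap. Polynomial interior-point bounds for nonlinear $F$ use additional conditions of scaled Lipschitz type, see, e.g., [6]. Those for second-order extragradient methods [12, 20] use monotonicity.

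The closest results without such assumptions concern Newton-type methods for equations $F(x)=0$. If $F'$ has Lipschitz constant $H$ and its singular values are at least $\sigma$, then $O(H\|F(x^0)\|/\sigma^2)$ steps suffice to reach the region of quadratic convergence, see Nesterov [14] and Polyak and Tremba [15]. For a uniform $P$-function one can guarantee $\sigma\ge\gamma$. Since $\|F(x^0)\|$ may be as large as $L\|x^0-x^*\|$, where $L$ bounds $\|F'\|$, this estimate can be of order $HL\|x^0-x^*\|/\gamma^2$.

We remove the factor $L/\gamma$ at the price of a logarithm. Let $x^0\ge0$ be the starting point, let $\rho_0>0$ be an arbitrary initial radius, and put $R:=\max\{\rho_0,\|x^0-x^*\|_\infty\}$. On the nonnegative vectors within maximum-norm distance $8R$ of $x^0$, let $\|F'\|\le L$, and let $\delta$ be a distance over which no gradient $\nabla F_i$ changes by more than $\gamma/600$. Put $\chi:=n+L/\gamma$. Our method needs $\gamma$, but not $R$, $L$ or $\delta$. It has the following properties.

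1. Under the assumptions on $F$ made in [7], it reaches any accuracy $\varepsilon\le\rho_0$ with
$$O\big((R/\delta+\log(2R/\varepsilon))\log\chi\big)$$
evaluations of $F$ and $F'$, and with $O((R/\delta+\sqrt{n\chi}\log(2R/\varepsilon))\log\chi)$ matrix factorizations (Theorem 3.9). If the gradients have Lipschitz constant $H$ on the set above, one can take $R/\delta=600HR/\gamma$.
2. Eventually each iteration consists of one evaluation and one linear system, and convergence is Q-superlinear. It is Q-quadratic if $F'$ is Lipschitz continuous near $x^*$ (Theorem 3.11).
3. If the gradients have Lipschitz constant $H$ on the set above, both counts are at most $\log_2\log_2(4R/\varepsilon)$ plus an explicit function of $n$, $L/\gamma$, $HR/\gamma$ and $R/\rho_0$ (Theorem 3.12).

To our knowledge, the bounds in 1 and 3 are new for nonlinear uniform $P$-functions.

The idea is to follow the central path of the problem restricted to a box of radius $\rho=O(R)$. Reducing the path parameter $\mu$ by a fraction $\theta$ moves the point by $O(\theta\sqrt{\mu/\gamma})$ and so causes a linearization error $O(H\theta^2\mu/\gamma)$. Because of the box, the same step can absorb an error of order $\theta\mu/\rho$. The parameter $\mu$ cancels, and $\theta$ can be of order $\gamma/(H\rho)$ along the whole path.

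Several ingredients have precedents. The first estimate in Lemma 3.2 is a differential relative of [10, Lemma 1] and [7, Theorem 3.11]. Square-root dependence on the conditioning of an affine problem is due to [11], and we do not claim it as new. We derive the form that we need by a different argument, which combines Taylor predictors (cf. [17]) with determinant expansions in the spirit of [1, 8]. The local step uses active-set identification as in [5], and the counting in Theorem 3.12 is inspired by [18].

Section 2 collects definitions and elementary facts. Section 3 develops the method and proves the three results. Section 4 discusses their scope.

We write $I:=\{1,\dots,n\}$. The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, and vector inequalities are meant componentwise. An *evaluation* is the computation of $F(x)$ and $F'(x)$ at one point. Arithmetic is exact, and all constants hidden in $O(\cdot)$ in the complexity bounds are absolute.

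## 2 Background Material

**Definition 2.1** *Problem NCP(F) consists in finding $x\in\mathbb R^n$ with $x\ge0$, $F(x)\ge0$ and $x^TF(x)=0$.*

**Definition 2.2** *A mapping $F:\mathbb R^n\to\mathbb R^n$ is a uniform $P$-function with modulus $\gamma>0$ if*
$$\max_{i\in I}(x_i-x_i')(F_i(x)-F_i(x'))\ge\gamma\|x-x'\|^2\qquad\forall x,x'\in\mathbb R^n.$$
*A matrix $M$ has modulus $\gamma$ if the mapping $x\mapsto Mx$ does.*

From now on, $F$ is a continuously differentiable uniform $P$-function with modulus $\gamma$. By Moré [13, Theorem 2.3], NCP(F) has exactly one solution $x^*$. Passing to the limit in Definition 2.2 shows that every $F'(x)$ has modulus $\gamma$.

**Lemma 2.3** *If $M$ has modulus $\gamma$, then $\|M\|\ge\gamma$, every principal submatrix of $M$ is nonsingular, and $\det(M+D)>0$ for each nonnegative diagonal matrix $D$.*

**Proof.** The first claim is immediate. The principal submatrices and the matrices $M+D+tI_n$, $t\ge0$, have modulus $\gamma$ and hence are nonsingular. The determinant of the latter is positive for large $t$, and therefore for $t=0$. □

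For $c\ge0$ and $\rho>0$, put
$$B(c,\rho):=\{x\ge0\mid\|x-c\|_\infty\le\rho\}=[l,u],\qquad l_i:=\max\{0,c_i-\rho\},\quad u_i:=c_i+\rho .$$

**Lemma 2.4** *There is exactly one $\hat x\in B:=B(c,\rho)$ such that*
$$(x_i-\hat x_i)F_i(\hat x)\ge0\qquad\forall x\in B,\ i\in I.\tag{1}$$
*If $x^*\in B$ or $\|\hat x-c\|_\infty<\rho$, then $\hat x=x^*$.*

**Proof.** By Brouwer's theorem, the map sending $x$ to the projection of $x-F(x)$ onto $B$ has a fixed point, and this point satisfies (1). Two solutions $\hat x,\hat x'$ satisfy $(\hat x_i-\hat x_i')(F_i(\hat x)-F_i(\hat x'))\le0$ for all $i$, so they coincide. If $x^*\in B$, then $x^*$ satisfies (1). If $\|\hat x-c\|_\infty<\rho$, then $\hat x_i<u_i$ gives $F_i(\hat x)\ge0$. Moreover, $\hat x_i>0$ implies $\hat x_i>l_i$ and hence $F_i(\hat x)=0$. □

For $x\ge0$, let $r_i(x):=|F_i(x)|$ if $x_i>0$ and $r_i(x):=\max\{0,-F_i(x)\}$ if $x_i=0$. Put $r(x):=\max_ir_i(x)$.

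**Lemma 2.5** *For every $x\ge0$, we have $\|x-x^*\|\le r(x)/\gamma$.*

**Proof.** For each $i$,
$$(x_i-x_i^*)(F_i(x)-F_i(x^*))\le(x_i-x_i^*)F_i(x)\le|x_i-x_i^*|\,r_i(x).$$
Now apply Definition 2.2. □

We next fix the constants of the analysis. Given $x^0\ge0$ and $\rho_0>0$, let
$$R:=\max\{\rho_0,\|x^0-x^*\|_\infty\},\quad Q:=B(x^0,8R),\quad L:=\max_{x\in Q}\|F'(x)\|,\quad\chi:=n+L/\gamma .$$
Note that $\chi\ge2$. Let $\delta>0$ be any number such that
$$\|\nabla F_i(x)-\nabla F_i(x')\|\le\gamma/600\qquad\forall i\in I,\ x,x'\in Q\text{ with }\|x-x'\|\le\delta .$$
Such a number exists by uniform continuity. If every $\nabla F_i$ has Lipschitz constant $H>0$ on $Q$, we can take $\delta=\gamma/(600H)$. Cutting a segment into pieces of length at most $\delta$ and integrating, we get
$$\|F(x')-F(x)-F'(x)(x'-x)\|_\infty\le\frac{\gamma}{600}\|x'-x\|\Big(1+\frac{\|x'-x\|}{\delta}\Big)\qquad\forall x,x'\in Q.\tag{2}$$

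## 3 Continuation Method

Fix a box $B=B(c,\rho)=[l,u]$. On its interior, define
$$b_i(x):=\frac1{u_i-x_i}-\frac1{x_i-l_i},\qquad\beta_i(x):=\frac1{(u_i-x_i)^2}+\frac1{(x_i-l_i)^2},$$
so that $b'(x)=\operatorname{diag}(\beta_i(x))$. We work with the operator and the neighbourhood
$$G_\mu(x):=F(x)+\mu b(x),\qquad\mathcal N(\mu):=\{x\in\operatorname{int}B\mid\|G_\mu(x)\|_\infty\le\mu/\rho\}.$$

These are box versions of the objects in [7], where the function $\varphi_\mu(s,t)=s+t-\sqrt{(s-t)^2+4\mu}$ is used. Indeed, with $y_i:=\mu/(x_i-l_i)$ and $w_i:=\mu/(u_i-x_i)$, we have $\varphi_\mu(x_i-l_i,y_i)=\varphi_\mu(u_i-x_i,w_i)=0$ and $G_\mu(x)=F(x)-y+w$.

**Lemma 3.1** *The following statements hold:*

*(a) $\beta_i(x)\ge2/\rho^2$ on $\operatorname{int}B$. The map $b:\operatorname{int}B\to\mathbb R^n$ is bijective, and $b^{-1}$ has Lipschitz constant $\rho^2/2$.*

*(b) If $x\in\mathcal N(\mu)$ and $\hat x$ is as in Lemma 2.4, then $\gamma\|x-\hat x\|^2\le3\mu$.*

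**Proof.** The function $\beta_i$ is smallest at the midpoint of $[l_i,u_i]$, where it equals $8/(u_i-l_i)^2\ge2/\rho^2$. Since $b_i$ depends only on $x_i$ and increases from $-\infty$ to $\infty$, part (a) follows.

For (b), note that $(\hat x_i-x_i)b_i(x)\le1$ because $l_i\le\hat x_i\le u_i$. Hence (1) gives
$$(x_i-\hat x_i)(F_i(x)-F_i(\hat x))\le(x_i-\hat x_i)\big(G_\mu(x)-\mu b(x)\big)_i\le2\rho\cdot\frac\mu\rho+\mu .$$
Definition 2.2 completes the proof. □

The inverse $b^{-1}$ is computed by solving $n$ scalar quadratic equations.

We first treat affine mappings. In Lemmas 3.2–3.5, $M$ is a real matrix with modulus $\gamma$, and
$$\lambda:=\|M\|/\gamma\ge1,\qquad\tau:=n+\sqrt{n\lambda}.$$
If $\|M\|\le L$, then $\tau\le\sqrt{2n\chi}$. An upper estimate of $\|M\|$ within a constant factor would serve equally well below.

**Lemma 3.2** *Let $D$ be a positive diagonal matrix, $h\in\mathbb R^n$ and $d:=(M+D)^{-1}D^{1/2}h$. Then*
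$$\|d\|\le\frac{\|h\|_\infty}{2\sqrt\gamma},\qquad\|D^{1/2}d\|_1\le\tau\|h\|_\infty .$$

**Proof.** With $v:=D^{1/2}d$, we have $d_i(Md)_i=v_ih_i-v_i^2\le h_i^2/4$. This proves the first inequality. The same identity yields $|v_i|\le|h_i|+|d_i(Md)_i|^{1/2}$. Two applications of the Cauchy–Schwarz inequality give $\|v\|_1\le n\|h\|_\infty+\sqrt{n\|M\|}\,\|d\|\le\tau\|h\|_\infty$. □

These estimates survive small complex perturbations of $D$, and the admissible size does not depend on $M$.

**Lemma 3.3** *Let $D$ be a positive diagonal matrix, and let $h,\zeta\in\mathbb C^n$ with $\|\zeta\|_1\le1/4$. Then $K:=M+D\operatorname{diag}(1+\zeta_i)$ is nonsingular, and $d:=K^{-1}D^{1/2}h$ satisfies*
$$\|d\|\le2\|h\|_\infty/\sqrt\gamma,\qquad\|D^{1/2}d\|_1\le5\tau\|h\|_\infty .$$

**Proof.** For $\omega\in\{-1,1\}^n$, put
$$D_\omega:=D\operatorname{diag}(1+\omega_i/2),\qquad p_\omega:=\det(M+D_\omega)\prod_{i\in I}\Big(\frac12+\omega_i\zeta_i\Big).$$
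The determinant and the cofactors of $K$ are affine in each $\zeta_i$. Interpolation at $\zeta_i=\pm1/2$ therefore gives
$$\det K=\sum_\omega p_\omega,\qquad\operatorname{adj}K=\sum_\omega p_\omega(M+D_\omega)^{-1}.$$
By Lemma 2.3, $p_\omega\ne0$ and
$$|\arg p_\omega|\le\sum_i\arcsin(2|\zeta_i|)\le\frac{2\pi}3\|\zeta\|_1\le\frac\pi6 .$$
Thus $|\det K|\ge\frac{\sqrt3}2\sum_\omega|p_\omega|>0$. It follows that $d$ is a linear combination of the vectors $d^\omega:=(M+D_\omega)^{-1}D^{1/2}h$ with coefficients whose moduli sum to at most $2/\sqrt3$.

Since $D\le2D_\omega$, we can write $D^{1/2}h=D_\omega^{1/2}h^\omega$ with $\|h^\omega\|_\infty\le\sqrt2\|h\|_\infty$. Lemma 3.2, applied to the real and imaginary parts of $h^\omega$, gives $\|d^\omega\|\le\sqrt2\|h\|_\infty/\sqrt\gamma$ and $\|D^{1/2}d^\omega\|_1\le4\tau\|h\|_\infty$. Both assertions follow. □

The next result describes a short step for an affine mapping $A(x)=Mx+q$.

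**Lemma 3.4** *Let $\nu\ge\gamma\rho^2/64$, $x\in\operatorname{int}B$ and $g:=A(x)+\nu b(x)$, and assume that $\|g\|_\infty\le\nu/\rho$. For $0<s\le1/(600\tau)$, one can compute $x^+\in\operatorname{int}B$ such that*

*(a) $\|x^+-x\|\le7s\sqrt{\nu/\gamma}$,*

*(b) $\|A(x^+)+(1-s)\nu b(x^+)-(1-2s)g\|_\infty\le s\nu/(2\rho)$.*

*The computation takes one matrix factorization, $m:=13+\lceil2\log_2\lambda\rceil$ solves with the factored matrix, and $O(n^2+nm^2)$ further operations.*

**Proof.** We first construct a holomorphic solution $z(t)$, $z(0)=x$, of
$$A(z(t))+(1-t)\nu b(z(t))=(1-2t)g.\tag{3}$$
Put
$$W:=\operatorname{diag}\big(\sqrt{\beta_i(x)}\big),\quad D:=\nu W^2,\quad T:=\frac1{300\tau},\quad\Omega:=\Big\{z\in\mathbb C^n\,\Big|\,\|W(z-x)\|_1\le\frac1{20}\Big\}.$$
Let $z\in\Omega$, $|t|\le T$ and $\eta_i:=W_{ii}|z_i-x_i|$. Then $|z_i-x_i|\le\eta_i\min\{x_i-l_i,u_i-x_i\}$ and $\eta_i\le1/20$. Consequently,
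$$|b_i(z)|\le\frac{\sqrt2}{0.95}W_{ii}\le1.5\,W_{ii},\qquad\Big|\frac{\beta_i(z)}{\beta_i(x)}-1\Big|\le(1-\eta_i)^{-2}-1\le2.2\,\eta_i .$$
The second estimate shows that $(1-t)\nu b'(z)=D\operatorname{diag}(1+\zeta_i)$ with $\|\zeta\|_1\le0.11(1+T)+nT\le1/4$. By Lemma 3.1 (a), $2|g_i|\le\sqrt2\,\nu W_{ii}$. Hence $\nu b(z)-2g=D^{1/2}h$ with $\|h\|_\infty\le3\sqrt\nu$.

By Lemma 3.3, the vector field
$$V(z,t):=\big(M+(1-t)\nu b'(z)\big)^{-1}(\nu b(z)-2g)$$
is holomorphic near the compact convex set $\Omega\times\{|t|\le T\}$, and on this set
$$\|V\|\le6\sqrt{\nu/\gamma},\qquad\|WV\|_1\le15\tau .$$
Since $15\tau T=1/20$, the Picard iterates for $\dot z=V(z,t)$, $z(0)=x$, take their values in $\Omega$ for $|t|\le T$. As $V$ is Lipschitz continuous there, they converge uniformly to a solution $z(t)=\sum_{j\ge0}z^jt^j$, holomorphic for $|t|<T$. Differentiation shows that it satisfies (3). For real $t$, the point $z(t)$ is real and lies in $\operatorname{int}B$.

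Comparing coefficients of $t^j$ in (3) gives a linear system for $z^j$ with the matrix $M+D$, whose right-hand side depends only on $z^0,\dots,z^{j-1}$. The recursion for the reciprocal of a power series yields this right-hand side in $O(nj)$ operations. Thus we can compute, at the stated cost,
$$\tilde x:=\sum_{j=0}^mz^js^j,\qquad x^+:=b^{-1}\Big(\frac{(1-2s)g-A(\tilde x)}{(1-s)\nu}\Big).$$

Cauchy's inequality for $\dot z$ gives $j\|z^j\|\le6\sqrt{\nu/\gamma}\,T^{1-j}$. Since $s\le T/2$, we obtain
$$\|\tilde x-z(s)\|\le E:=6\cdot2^{-m}s\sqrt{\nu/\gamma}.$$
By (3), the formula for $x^+$ returns $z(s)$ if $\tilde x$ is replaced by $z(s)$. Lemma 3.1 (a) therefore gives
$$\|x^+-z(s)\|\le\frac{\rho^2\|M\|}{2(1-s)\nu}E\le64\lambda E .$$
We have $2^m\ge8192\lambda^2$, so the right-hand side is at most $s\sqrt{\nu/\gamma}$. Together with $\|z(s)-x\|\le6s\sqrt{\nu/\gamma}$, this proves (a).

The vector in (b) equals $M(x^+-\tilde x)$. Using $\sqrt{\gamma\nu}\le8\nu/\rho$, we bound its norm by
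$$65\lambda^2\gamma E\le3120\,\lambda^22^{-m}\frac{s\nu}\rho\le\frac{s\nu}{2\rho}.\qquad\square$$

A sequence of short steps gives a long step that ends with some room to spare. This room will absorb the linearization error.

**Lemma 3.5** *Let $\mu\ge\gamma\rho^2/48$ and $0<\theta\le1/4$, and let $x\in\operatorname{int}B$ satisfy $\|A(x)+\mu b(x)\|_\infty\le\mu/\rho$. Then $\lceil800\theta\tau\rceil$ applications of Lemma 3.4 produce $x^+\in\operatorname{int}B$ with*
$$\|x^+-x\|\le9\theta\sqrt{\mu/\gamma},\qquad\|A(x^+)+(1-\theta)\mu b(x^+)\|_\infty\le\frac{(1-\theta)\mu}\rho-\frac{\theta\mu}{4\rho}.$$

**Proof.** Put $N:=\lceil800\theta\tau\rceil$, $\nu_j:=(1-j\theta/N)\mu$ and $s_j:=1-\nu_{j+1}/\nu_j$. Then $\nu_j\ge3\mu/4\ge\gamma\rho^2/64$ and $s_j\le4\theta/(3N)\le1/(600\tau)$. Starting from $\xi^0:=x$, let $\xi^{j+1}$ be obtained from $\xi^j$ by Lemma 3.4 with $\nu=\nu_j$ and $s=s_j$.

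Write $g^j:=A(\xi^j)+\nu_jb(\xi^j)$. We show by induction that
$$\rho\|g^j\|_\infty\le\nu_j-(\mu-\nu_j)/4,\tag{4}$$
which also ensures that Lemma 3.4 is applicable. For $j=0$ this is our assumption. If (4) holds for $j$, then Lemma 3.4 (b) and $\mu-\nu_j\le\nu_j/3$ give
$$\rho\|g^{j+1}\|_\infty\le(1-2s_j)\Big(\nu_j-\frac{\mu-\nu_j}4\Big)+\frac{s_j\nu_j}2\le\nu_j-\frac54s_j\nu_j-\frac{\mu-\nu_j}4=\nu_{j+1}-\frac{\mu-\nu_{j+1}}4 .$$
For $x^+:=\xi^N$, inequality (4) is the second assertion. Finally, by Lemma 3.4 (a),
$$\|x^+-x\|\le7\sum_{j<N}\frac{\nu_j-\nu_{j+1}}{\sqrt{\gamma\nu_j}}\le\frac{7\theta\mu}{\sqrt{3\gamma\mu/4}}\le9\theta\sqrt{\mu/\gamma}.\qquad\square$$

We now return to the nonlinear mapping $F$.

**Algorithm 3.6** *(Continuation on the box $B(c,\rho)$)*

*(S.0): For $\mu=\gamma\rho^2,2\gamma\rho^2,4\gamma\rho^2,\dots$, compute $x:=b^{-1}(-F(c)/\mu)$ until $x\in\mathcal N(\mu)$. Set $\theta:=1/4$.*

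*(S.1): If $\mu\le\gamma\rho^2/48$, return $C(c,\rho):=x$.*

*(S.2): Compute $x^+$ by Lemma 3.5, with $A$ the linearization of $F$ at $x$.*

*(S.3): If $x^+\in\mathcal N((1-\theta)\mu)$, set $x:=x^+$, $\mu:=(1-\theta)\mu$ and then $\theta:=\min\{2\theta,1/4\}$. Otherwise set $\theta:=\theta/2$. Go to (S.1).*

The following theorem is the core of the analysis.

**Theorem 3.7** *Let $B(c,\rho)\subseteq Q$, and let $\hat x$ be as in Lemma 2.4. Then Algorithm 3.6 terminates with $\|C(c,\rho)-\hat x\|\le\rho/4$. It uses $O((1+\rho/\delta)\log\chi)$ evaluations and $O((\sqrt{n\chi}+\rho/\delta)\log\chi)$ factorizations.*

**Proof.** In (S.0), we have $G_\mu(x)=F(x)-F(c)$, whose norm is at most $\sqrt nL\rho$. Hence this step ends after $O(\log\chi)$ evaluations with $\mu\le2\sqrt nL\rho^2$. From then on, $x\in\mathcal N(\mu)$ holds at every visit to (S.1). So (S.2) is well defined, and Lemma 3.1 (b) gives the asserted accuracy on termination.

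Call a pass through (S.2) and (S.3) a *trial*. We claim that every trial with $\theta\le\delta/\rho$ is accepted. By (2), Lemma 3.5 and $\sqrt{\gamma\mu}\le7\mu/\rho$,
$$\|F(x^+)-A(x^+)\|_\infty\le\frac1{600}\Big(9\theta\sqrt{\gamma\mu}+\frac{81\theta^2\mu}\delta\Big)\le\frac{63+81}{600}\cdot\frac{\theta\mu}\rho\le\frac{\theta\mu}{4\rho}.$$
The second estimate of Lemma 3.5 now shows that $x^+\in\mathcal N((1-\theta)\mu)$. This proves the claim. In particular, we always have
$$\theta\ge\theta_*:=\min\{1/4,\delta/(2\rho)\}.$$

The parameter $\mu$ never falls below $\gamma\rho^2/64$. Since $1-\theta\le e^{-\theta}$, the values of $\theta$ in the accepted trials sum to at most
$$\Lambda:=\ln(128\sqrt nL/\gamma)=O(\log\chi).$$
A maximal run of rejected trials begins either with the initial value $1/4$ or with at most twice the preceding accepted value. Its values sum to at most twice the first one. Hence the sum of $\theta$ over all trials is at most $5\Lambda+1/2$.

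It follows that there are at most $(5\Lambda+1/2)/\theta_*=O((1+\rho/\delta)\log\chi)$ trials. Each needs one new evaluation and at most $1+800\theta\sqrt{2n\chi}$ factorizations. Summing over the trials completes the proof. □

The complete method first finds a box of the right size. It then shrinks the box, using a Newton step whenever Lemma 2.5 certifies enough progress.

**Algorithm 3.8** *(Continuation method for NCP(F))*

*(S.0): Choose $x^0\ge0$ and $\rho_0>0$. Set $\rho:=\rho_0$.*

*(S.1): Compute $x:=C(x^0,\rho)$. If $\|x-x^0\|_\infty>\rho/2$, double $\rho$ and repeat (S.1). Otherwise set $x^1:=x$, $\rho_1:=\rho/4$ and $k:=1$.*

*(S.2): If $r(x^k)=0$, stop.*

*(S.3): Put $J_k:=\{i\in I\mid x_i^k>\rho_k\}$. Compute $\bar x$ from*
$$\bar x_i=0\quad(i\notin J_k),\qquad F_i(x^k)+\nabla F_i(x^k)^T(\bar x-x^k)=0\quad(i\in J_k),$$
*and set $\tilde x:=\max\{\bar x,0\}$.*

*(S.4): If $r(\tilde x)\le\gamma\rho_k/4$, set $x^{k+1}:=\tilde x$ and $\rho_{k+1}:=r(\tilde x)/\gamma$. Otherwise set $x^{k+1}:=C(x^k,\rho_k)$ and $\rho_{k+1}:=\rho_k/4$.*

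*(S.5): Increase $k$ by one and go to (S.2).*

The linear system in (S.3) has a unique solution by Lemma 2.3. We can now state the main global result.

**Theorem 3.9** *Let $F$ be a continuously differentiable uniform $P$-function with modulus $\gamma$, and let $R,\delta,\chi$ be as in Section 2. Then Algorithm 3.8 is well defined, and*
$$\|x^k-x^*\|\le\rho_k,\qquad\rho_1<2R,\qquad\rho_{k+1}\le\rho_k/4\qquad(k\ge1).\tag{5}$$
*For every $\varepsilon\in(0,\rho_0]$, it finds an iterate with $\|x^k-x^*\|\le\varepsilon$ after at most*
$$O\Big(\Big(\frac R\delta+\log\frac{2R}\varepsilon\Big)\log\chi\Big)\text{ evaluations and }\ O\Big(\Big(\frac R\delta+\sqrt{n\chi}\,\log\frac{2R}\varepsilon\Big)\log\chi\Big)\text{ factorizations}.$$
*If the gradients $\nabla F_i$ have Lipschitz constant $H$ on $Q$, then $R/\delta$ can be replaced by $HR/\gamma$.*

**Proof.** Consider (S.1). If $4R\le\rho<8R$, the box lies in $Q$ and contains $x^*$. Lemma 2.4 and Theorem 3.7 then give $\|x-x^0\|_\infty\le R+\rho/4\le\rho/2$, so the step ends. Since $\rho_0\le R$, all radii used in (S.1) are therefore less than $8R$, and there are at most $4+\log_2(R/\rho_0)$ of them. When the step ends, the solution $\hat x$ on the last box satisfies $\|\hat x-x^0\|_\infty\le3\rho/4$. Thus $\hat x=x^*$ by Lemma 2.4, and $\|x^1-x^*\|\le\rho_1<2R$.

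Suppose that $\|x^k-x^*\|\le\rho_k<2R$ and that the algorithm does not stop. Then $\rho_k>0$ and $x^*\in B(x^k,\rho_k)\subseteq B(x^0,5R)\subseteq Q$. If $\tilde x$ is accepted in (S.4), Lemma 2.5 gives $\|x^{k+1}-x^*\|\le\rho_{k+1}$. Otherwise this follows from Lemma 2.4 and Theorem 3.7. This proves (5).

The radii in all calls of Algorithm 3.6 sum to less than $16R+8R/3$. Apart from these calls, each iteration needs one new evaluation, at $\tilde x$, and at most one factorization. By Theorem 3.7, a run with $K$ iterations and $N$ calls therefore needs at most
$$K+O\big((R/\delta+N)\log\chi\big)\text{ evaluations},\qquad K+O\big((R/\delta+N\sqrt{n\chi})\log\chi\big)\text{ factorizations}.\tag{6}$$
By (5), the algorithm stops at $x^*$ or reaches $\rho_k\le\varepsilon$ with $K,N=O(\log(2R/\varepsilon))$. □

For the local analysis, put
$$e^k:=F(x^*)-F(x^k)-F'(x^k)(x^*-x^k),\qquad a_k:=\max\{x_i^*\mid i\notin J_k\},$$
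with $a_k:=0$ if $J_k=I$. By (5), we have $a_k\le2\rho_k$.

**Lemma 3.10** *Let $E_k:=\max\{\|e^k\|_\infty/\gamma,\ \chi a_k\}$. If $\chi E_k\le\rho_k/4$, then $\tilde x$ is accepted in iteration $k$, and*
$$\|x^{k+1}-x^*\|\le E_k,\qquad\rho_{k+1}\le\chi E_k .$$

**Proof.** Put $M:=F'(x^k)$ and $d:=\bar x-x^*$. For $i\in J_k$, (5) gives $x_i^*>0$. Hence $F_i(x^*)=0$ and $(Md)_i=e_i^k$. For $i\notin J_k$, we have $|d_i|\le a_k$. Therefore
$$\gamma\|d\|^2\le\max_id_i(Md)_i\le\|d\|\max\{\|e^k\|_\infty,La_k\},$$
and $\|\tilde x-x^*\|\le\|d\|\le E_k$. In particular, $\tilde x\in Q$.

If $\tilde x_i>0$, then $i\in J_k$ and $F_i(x^*)=0$. If $\tilde x_i=0$, we use $F_i(x^*)\ge0$. In both cases $r_i(\tilde x)\le|F_i(\tilde x)-F_i(x^*)|\le LE_k$. Thus $r(\tilde x)/\gamma\le\chi E_k\le\rho_k/4$. □

**Theorem 3.11** *Under the assumptions of Theorem 3.9, suppose that Algorithm 3.8 does not stop. Then $\tilde x$ is accepted in all but finitely many iterations, and $x^k\to x^*$ Q-superlinearly. If $F'$ is Lipschitz continuous near $x^*$, the convergence is Q-quadratic.*

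**Proof.** The numbers $a_k$ take finitely many values and tend to zero, so $a_k=0$ for large $k$. For these $k$,
$$E_k=\|e^k\|_\infty/\gamma=o(\|x^k-x^*\|)=o(\rho_k),$$
and Lemma 3.10 applies. In the Lipschitz case, $E_k=O(\|x^k-x^*\|^2)$. □

This proof waits until $\rho_k$ is below every positive component of $x^*$, which may take arbitrarily long. The last theorem shows that small components can nevertheless spoil only a bounded number of iterations.

**Theorem 3.12** *In addition to the assumptions of Theorem 3.9, let the gradients $\nabla F_i$ have Lipschitz constant $H>0$ on $Q$. Put*
$$N_0:=n\log\chi+\log(1+HR/\gamma)+\log(R/\rho_0).$$
*Then Algorithm 3.8 calls Algorithm 3.6 only $O(N_0)$ times in its entire run. For every $\varepsilon\in(0,R]$, it finds an iterate with $\|x^k-x^*\|\le\varepsilon$ after at most*
$$\log_2\log_2\frac{4R}\varepsilon+O\Big(\Big(\frac{HR}\gamma+N_0\Big)\log\chi\Big)$$
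*evaluations and*
$$\log_2\log_2\frac{4R}\varepsilon+O\Big(\Big(\frac{HR}\gamma+\sqrt{n\chi}\,N_0\Big)\log\chi\Big)$$
*factorizations.*

**Proof.** Put $\bar\rho:=\min\{R,\gamma/(2\chi H)\}$. Since $\|e^k\|_\infty\le H\rho_k^2/2$, we have
$$\chi E_k\le\max\{\rho_k^2/(4\bar\rho),\ \chi^2a_k\}.$$
We divide the iterations into three classes.

(i) $\rho_k>\bar\rho$. By (5), there are at most $1+\log_4(2R/\bar\rho)=O(N_0)$ such iterations.

(ii) $\rho_k\le\bar\rho$ and $\chi^2a_k>\rho_k^2/(4\bar\rho)$. Here $a_k>0$, and we claim that $\rho_{k+1}\le\chi^2a_k$. If $\chi^2a_k\le\rho_k/4$, this follows from Lemma 3.10. Otherwise it follows from $\rho_{k+1}\le\rho_k/4$.

Now let $k_1<\dots<k_p$, $p\ge2$, be iterations of this class with a common value $a_k=a$. Then
$$a/2\le\rho_{k_p}\le4^{2-p}\rho_{k_1+1}\le4^{2-p}\chi^2a,$$
so $p\le3+\log_2\chi$. Since $a$ is a component of $x^*$, the class contains at most $n(3+\log_2\chi)$ iterations.

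(iii) $\rho_k\le\bar\rho$ and $\chi^2a_k\le\rho_k^2/(4\bar\rho)$. By Lemma 3.10, $\tilde x$ is accepted, and
$$\frac{\rho_{k+1}}{4\bar\rho}\le\Big(\frac{\rho_k}{4\bar\rho}\Big)^2,\qquad\frac{\rho_k}{4\bar\rho}\le\frac14 .$$
The sequence $\{\rho_k\}$ decreases. Hence, after $p\ge1$ iterations of this class, the radius is at most $4R\cdot4^{-2^p}$. So at most $\log_2\log_2(4R/\varepsilon)$ of them occur before the radius is at most $\varepsilon$.

Algorithm 3.6 is called only in (S.1) and in iterations of the classes (i) and (ii), that is, $O(N_0)$ times. The assertions follow from (6) with $\delta=\gamma/(600H)$. □

## 4 Final Remarks

Theorem 3.9 also gives explicit bounds under weaker smoothness. If the gradients are Hölder continuous on $Q$ with exponent $\alpha\in(0,1]$ and constant $H$, then one can take $R/\delta=R(600H/\gamma)^{1/\alpha}$. The algorithm is the same for all $\alpha$, and it evaluates $F$ only on the nonnegative orthant.

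If $\rho_0\le r(x^0)/\gamma$, Lemma 2.5 gives $HR/\gamma\le Hr(x^0)/\gamma^2$. So, up to the factor $\log\chi$, our leading term never exceeds the residual-based term expressed through $\gamma$, and it can be smaller by a factor of order $L/\gamma$. This compares worst-case guarantees for the class of uniform $P$-functions. For an individual equation whose Jacobians have singular values much larger than $\gamma$, the bounds in [14, 15] may be better. Likewise, the handicap of an affine problem is at most $L/(4\gamma)$ but may be much smaller, and then [11] gives the better count.

Unlike the scheme in [7], our method has to be given a modulus $\gamma$. Its quadratic rate also needs a Lipschitz continuous Jacobian, because each of its final iterations solves only one linear system. The numerical constants were chosen to keep the proofs short, and we make no claim about practical performance.

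For monotone problems, methods such as those in [12, 20] have a sublinear dependence on $H$. We do not know whether this is possible for uniform $P$-functions, or whether the term $HR/\gamma$ is optimal.
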